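# When No Certificate is Enough: Undecidability of the Mixed Price-of-Anarchy in Sparse Affine Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency of equilibria can often be determined mechanically. When resources may be rescaled and combined freely, one linear program returns the exact price-of-anarchy of a class of congestion games, for pure and mixed equilibria alike. It is natural to seek a similar procedure for systems assembled from a fixed catalogue of resources, in which each agent touches only a few of them.

We show that no such procedure exists for mixed equilibria. Consider all unweighted congestion games, with any number of agents, whose latencies come from a given finite list of affine functions and whose agents have at most two actions of at most seven resources each. It is undecidable whether the mixed price-of-anarchy of this class is at most a given rational number, whether it equals the pure price-of-anarchy, and whether a given toll lowers it. This remains true when each resource is available to at most three agents, although the pure price-of-anarchy is then the value of a linear program. Hence no refinement of smoothness with checkable certificates proves every valid bound. For polymatrix games on paths and cycles, built from a given finite list of bimatrix games, we show that the mixed price-of-anarchy cannot even be approximated within a constant factor.

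## I. Introduction

A designer who delegates decisions to self-interested agents needs a guarantee on the outcome. The price-of-anarchy [2] provides one by comparing the worst equilibrium with the optimum. The instance is rarely known at design time, so the guarantee must cover a whole class of games.

Such guarantees were first derived one class at a time. Smoothness arguments [3] gave the derivations a common form. Chandan, Paccagnan and Marden [1] then used generalized smoothness to turn them into an algorithm: for local resource allocation games, the exact price-of-anarchy and an optimal design both come from linear programs.

That algorithm is exact because the worst-case instance may use resources of any value and actions of any size. Many systems offer neither freedom, as their components come in finitely many models and each agent uses a few. Smoothness bounds remain valid for these systems but can be loose. This paper asks whether some stronger method restores exactness, and finds that the answer depends on whether agents randomize.

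### A. Related Works

The price-of-anarchy of affine congestion games is 5/2 [4], [5]. For unrestricted congestion games, the pure, mixed and coarse-correlated values coincide [3]. Linear programming formulations appear in [6], [7], [1], and have since been applied to optimal tolls [8] and to information networks [9]. Restricting the structure can change the value: for load balancing on identical linear machines, the pure price-of-anarchy is about 2.012 [10], [11].

Familiar hardness results concern a single finite game [12], [13], where the questions are decidable. Undecidability is known for equilibria of stochastic games of infinite duration [14]. We know of no earlier undecidability result for the price-of-anarchy of a class of finite one-shot games. The closest result in spirit is that of Hatami and Norin [15] on inequalities between graph densities.

Our proofs borrow three ideas. Mixed strategies are used to perform arithmetic, as in [12]. A Turing tape is stored in two real numbers, as in [16], [17]. In Theorem 4, periodic solutions are excluded by Kari's multiplicative device [18]. The main difficulty lies elsewhere. We choose only the latency functions, while the number of agents, their actions and their interconnection are left to the worst case. The list of latencies must therefore force every sufficiently inefficient game to contain a computation.

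### B. Our Contributions

We study sparse classes, in which resources have unit value and each agent has at most two actions of bounded size.

1. If each resource is available to a bounded number of agents, the pure price-of-anarchy is the value of a finite linear program (Theorem 1).
2. For affine latencies and actions of at most seven resources, it is undecidable whether the mixed price-of-anarchy exceeds the pure one (Theorem 2). This is the main result. It rules out complete systems of certificates and computable bounds on the size of counterexamples (Corollary 1).
3. For the same classes, it is undecidable whether a given constant toll on one resource type lowers the mixed price-of-anarchy (Theorem 3).
4. For finitely specified classes of polymatrix games on paths and cycles, no algorithm approximates the mixed price-of-anarchy within any constant factor (Theorem 4).

The longer proofs are collected in the appendix.

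## II. Problem Statement

Let $T$ be a finite set of resource types. Type $t$ has a cost function $c_t$ and a distribution rule $f_t$. Both take positive rational values on positive integers, and $c_t(0)=0$. A game has finitely many agents and resources, each resource has a type, and each action is a set of resources. If $|a|_r$ agents select resource $r$ in allocation $a$, the system cost and local costs are
$$C(a)=\sum_r c_r(|a|_r),\qquad J_i(a)=\sum_{r\in a_i} f_r(|a|_r).$$
This is the model of [1] with all resource values equal to one. A congestion game with latencies $\ell_t$ has $f_t=\ell_t$ and $c_t(x)=x\,\ell_t(x)$.

An agent is a *user* of $r$ if one of its actions contains $r$. The *sparse class* $\mathcal G_T^{s,k}$ consists of all games with types in $T$ in which

- each agent has at most two actions,
- each action has at most $s$ resources, and
- each resource has at most $k$ users, where $k=\infty$ is allowed.

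The number of agents is unrestricted. The worst-case instances of [1] also have two actions per agent.

In a mixed Nash equilibrium, agents randomize independently and no agent can lower its expected cost by deviating. We write $\mathrm{PoA}_{\rm mix}(\mathcal G)$ for the supremum of $\mathbb E[C]/\min_a C(a)$ over the games of $\mathcal G$ with positive optimum and their mixed equilibria. We define $\mathrm{PoA}_{\rm pure}(\mathcal G)$ likewise. Two questions guide the paper.

1. Can these quantities be determined exactly from $T$, $s$ and $k$?
2. Can one tell whether a change in the distribution rules improves them?

## III. Pure equilibria

Given two allocations, let $x$, $y$ and $z$ count the agents that select a resource in the first, in the second, and in both. Generalized smoothness certifies a bound $\rho$ by exhibiting $\nu\ge0$ such that
$$\rho\,c_t(y)-c_t(x)+\nu\big[(x-z)f_t(x)-(y-z)f_t(x+1)\big]\ge0 \tag{1}$$
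for all types and all feasible triples [1]. This uses only the sum of the agents' equilibrium conditions. In a sparse class the individual conditions matter, and for pure equilibria they can be enumerated.

Let $k<\infty$. A *state* is a tuple $\sigma=(t,x,y,z)$ with $0\le z\le\min\{x,y\}$ and $1\le x+y-z\le k$. A *view* is a triple $V=(V_1,V_2,V_3)$ of multisets of states, whose members have $x>z$, $y>z$ and $z>0$, respectively. We require $|V_1|+|V_3|\le s$, $|V_2|+|V_3|\le s$, and
$$\sum_{V_1}f_t(x)\le\sum_{V_2}f_t(x+1).$$
Let $V_j(\sigma)$ be the multiplicity of $\sigma$ in $V_j$.

**Theorem 1.** *For finite $s$ and $k$, $\mathrm{PoA}_{\rm pure}(\mathcal G_T^{s,k})$ is the value of the linear program*
$$\begin{aligned}\max_{\mu,\pi\ge0}\ &\sum_\sigma\mu_\sigma c_t(x)\\ \text{s.t. }&\sum_\sigma\mu_\sigma c_t(y)=1,\\ &\sum_V\pi_V\big(V_1(\sigma),V_2(\sigma),V_3(\sigma)\big)=\mu_\sigma\,(x-z,\,y-z,\,z)\quad\forall\sigma.\end{aligned}$$

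*Proof.* An equilibrium and an optimum assign a state to each resource they use. They also assign a view to each agent, listing the resources it selects only at equilibrium, only at the optimum, and in both. The normalized counts are feasible, and their objective value is the cost ratio.

Conversely, scale a rational feasible point to integers and create that many resources and agents. The balance equations let us match their incidences of each of the three kinds. This gives a bipartite multigraph, whose edges we number $1,\dots,E$. Take $E$ copies of every vertex, and let edge $j$ join copy $q$ of its agent to copy $q+j \bmod E$ of its resource. No parallel edges remain. Give each agent the actions $V_1\cup V_3$ and $V_2\cup V_3$. The first actions form an equilibrium, and the ratio of the two system costs is the objective value. ∎

## IV. Mixed equilibria in affine congestion games

### A. An Illustrative Example: A Chain of Agents

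Arrange agents in a line. Agent $i$ selects an action containing $r_i$ with probability $p_i$, and otherwise an action containing $r_{i-1}$. Resource $r_i$ has an affine latency of slope $w_i$. All other resources are shared only with agents who do not randomize. If $0<p_i<1$, indifference gives
$$w_{i-1}p_{i-1}+w_ip_{i+1}=\text{constant}.$$
With consecutive slopes $1,B,1$, two such equations send a pair of probabilities $(L,R)$ to $(\text{constant}-L/B,\ \text{constant}-BR)$. Up to signs, one base-$B$ digit is removed from $R$ and one is prepended to $L$. This is the motion of a head along a tape.

### B. Computing the price-of-anarchy

**Theorem 2.** *There is an algorithm that, given a Turing machine, outputs a rational $\rho$ and a finite set $T$ of affine latencies with positive rational coefficients, such that the following holds for every $3\le k\le\infty$.*

1. $\mathrm{PoA}_{\rm pure}(\mathcal G_T^{7,k})=\rho$.
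2. *If the machine halts on the blank tape, then* $\mathrm{PoA}_{\rm mix}(\mathcal G_T^{7,k})>\rho$.
3. *Otherwise,* $\mathrm{PoA}_{\rm mix}(\mathcal G_T^{7,k})=\rho$.

The proof places $\rho$ just below the generalized smoothness bound. To come that close, almost every agent must be almost indifferent between its two actions. We choose the slopes so that this confines agents to prescribed pairs of actions, which fit together into chains like the one above. The costs are balanced so that a step of the computation gains nothing relative to $\rho$, starting a computation gains a little, and departing from the prescribed structure loses more. Only a computation that terminates yields a net gain.

**Corollary 1.** *Fix $3\le k\le\infty$, and let $T$ range over finite sets of affine latencies with positive rational coefficients.*

1. *It is undecidable whether $\mathrm{PoA}_{\rm mix}(\mathcal G_T^{7,k})\le\rho$ for a given rational $\rho$. It is also undecidable whether the mixed and pure values agree.*
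2. *No sound system of algorithmically checkable certificates proves all true bounds of this form.*
3. *When the bound is false, the number of agents in a smallest counterexample is not bounded by any computable function of $(T,\rho)$.*

*Proof.* The first claim is immediate. If the second failed, enumerating certificates would enumerate the non-halting machines. For the third, there are finitely many games with a given number of agents, up to relabeling and unused resources. For each, the bound is a first-order statement over the reals and is decidable [19]. A computable size bound would therefore contradict the first claim. ∎

The second claim covers every variant of smoothness with finitely checkable certificates, including rational solutions of linear or semidefinite programs of any size.

### C. Optimizing the price-of-anarchy

A constant toll $\varepsilon$ on type $t$ replaces $f_t$ by $\ell_t+\varepsilon$ and leaves $c_t$ unchanged. Even comparing two designs that differ by one such toll is impossible in general.

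**Theorem 3.** *Fix $3\le k\le\infty$. Given a finite set $T$ of affine latencies with positive rational coefficients, a type $t\in T$ and a rational $\varepsilon>0$, it is undecidable whether the constant toll $\varepsilon$ on type $t$ strictly lowers $\mathrm{PoA}_{\rm mix}(\mathcal G_T^{7,k})$.*

## V. Extensions

The gap in Theorem 2 can be arbitrarily small, so that theorem does not rule out approximation. With richer local interactions, approximation fails too.

Let $\mathcal B$ be a finite list of bimatrix games with positive rational costs and a common action set. A game in $\mathcal P_{\mathcal B}$ places agents on a finite graph in which every vertex has degree one or two. Each edge is oriented and labeled by a game from $\mathcal B$. Every agent chooses one action from the common set and pays the sum of its costs on its edges. The system cost is the sum of the agents' costs.

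**Theorem 4.** *Given a Turing machine and an integer $K\ge2$, one can compute a list $\mathcal B$ such that $\mathrm{PoA}_{\rm mix}(\mathcal P_{\mathcal B})\ge K$ if the machine halts on the blank tape, and $\mathrm{PoA}_{\rm mix}(\mathcal P_{\mathcal B})\le1+1/K$ otherwise.*

## VI. Conclusions

Exact quantification by linear programming extends to the pure equilibria of sparse classes with boundedly many users per resource. For mixed equilibria no algorithm decides the exact bounds, even with affine latencies, two actions per agent, seven resources per action and three users per resource. We have not determined whether the mixed price-of-anarchy of these congestion games can be approximated to arbitrary precision. Decidability also remains open for singleton actions, for an unbounded number of actions, and for coarse-correlated equilibria of sparse classes.

## Appendix

### Preliminaries to the proof of Theorem 2

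**The machine as a graph.** View the tape as two infinite stacks over $\{1,\dots,B-2\}$, both initially filled with the blank symbol 1. A transition reads and removes a specified symbol $d$ from one stack, and pushes a symbol $d'$ on the other. Three such transitions suffice to simulate a Turing step. We may assume that the initial state is never re-entered, that the final state differs from it, and that the tape is erased before halting.

Encode a stack $d_1d_2\cdots$ by $\sum_j d_jB^{-j}\in(0,1)$. A blank stack has code $\omega=1/(B-1)$.

We build a directed graph $H$ with vertex constants $q(u)$ and arc weights $\eta_e$, all equal to 1 unless stated otherwise.

- Each state is a path of four vertices.
- Each transition is a path of sixteen new vertices, leading from the last vertex of its source state to the first vertex of its target state. Let $\eta$ be the weight of the arc between its last two vertices, and let $q_{15},q_{16}$ be their constants. Set
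$$(\eta,q_{15},q_{16})=\begin{cases}(B,\ 1+d',\ B-d)&\text{if it pops the right stack},\\ (1/B,\ 1-d/B,\ (1+d')/B)&\text{if it pops the left stack}.\end{cases}$$
- A vertex *in* precedes the initial state, and a vertex *out* follows the final state. Both have constant $\omega$.
- There is a separate directed triangle whose constants are zero.

A *trace* is a directed walk $u_1=\mathit{in},\dots,u_n=\mathit{out}$ with numbers $X_i\ge0$, where $X_1=\omega$, such that
$$\eta_{u_{i-1}u_i}X_{i-1}+\eta_{u_iu_{i+1}}X_{i+1}=q(u_i) \tag{2}$$
holds whenever $i<n$ and $X_i>0$. Terms with an index outside $\{1,\dots,n\}$ are omitted.

**Lemma 1.** *If a trace exists, the machine halts. If the machine halts, there is a trace with all $X_i\in(0,1)$ that satisfies (2) for all $i\le n$.*

*Proof.* Attach the pair $(X_i,X_{i+1})$ to the $i$-th arc. The first pair is $(\omega,\omega)$. Suppose that the pair $(L,R)$ entering a state encodes a reachable configuration in that state.

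A vertex with unit constant and weights maps $(L,R)$ to $(R,1-L)$. These values are positive, so (2) continues to apply. The four vertices of the state return $(L,R)$, and the first fourteen vertices of a transition produce $(1-L,1-R)$. The last two produce
$$(L',R')=\big((L+d')/B,\ BR-d\big)\quad\text{or}\quad\big(BL-d,\ (R+d')/B\big).$$
Each entry is a stack code plus an integer, so it is not an integer. Being nonnegative, it is positive, and (2) again applies. The next two values are $1-L'$ and $1-R'$, by the same reasoning. Thus $L',R'\in(0,1)$, which means that $d$ was the top symbol. By induction, a trace follows a run to the final state.

Conversely, a halting run generates these values. At *out*, equation (2) says that the left stack is blank. ∎

**Patterns.** All latencies will have the form
$$\ell_t(x)=w_t\,(x+b-1),$$
with a common $b\in(1,3/2)$. A *pattern* $P=(A,O)$ consists of two multisets of at most seven pairs $(t,x)$ each, where $t$ is a type and $x\in\{1,2\}$ is a load. Define
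$$\Delta_P=\sum_{O}w_t(x+b)-\sum_Aw_t(x+b-1),\qquad \gamma_P=\sum_Ow_t\,x-\sum_Aw_t(x-1).$$
Thus $\Delta_P$ is the extra cost of switching from $A$ to $O$. A pattern is *null* if $A$ and $O$ contain the same multiset of types, with all loads equal to 2 in $A$ and to 1 in $O$. Null patterns have $\Delta_P=0$.

**Templates.** We now specify the types and the intended patterns, called *templates*. Each type has a *design load*, which it carries in every template.

The *core types* are the arcs of $H$ and two further types $h,h'$. Type $h$ has design load 2, and the others have design load 1. The table lists the *core templates* $M$, their core types, and a linear form $D_M$ used below. There is one path template for each pair of consecutive arcs $e,e'$, located at their common vertex.

| $M$ | in $A$ | in $O$ | $D_M$ |
|---|---|---|---|
| path template | $e$ | $e'$ | $w_e+w_{e'}$ |
| IN, located at *in* | $h$ | the arc $e'$ leaving *in* | $w_{e'}$ |
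| OUT, located at *out* | the arc $e$ entering *out* | none | $w_e$ |
| LOW | $h$ | $h'$ | $w_{h'}$ |
| UP | $h'$ | $h$ | $w_{h'}+2w_h$ |

Each core template has its own *cell*, consisting of itself, six *buffer* templates and two *anchor* templates. To *link* two templates is to create two new types of design load 1. Each lies in the $A$ of one template and the $O$ of the other, in opposite directions. In every cell we link

- the core to each buffer,
- each anchor to each buffer and to the other anchor, and
- buffer $j$ to buffer $j+1 \bmod 6$.

We also create six *ring types* $g_j$ of design load 2 for each cell. Buffer $j$ has two copies of $g_j$ in $A$ and one copy of $g_{j+1}$ in $O$.

Every template now has $|A|=7$ and $|O|\le7$. It is linked to at least five others, and no type occurs in both of its actions.

**Lemma 2.** *One can compute a rational $b\in(1,3/2)$, positive rationals $\lambda$ and $\alpha_u$ for $u\in H$, and positive rational slopes $w^0$, such that:*

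1. *$w_e=\eta_e/(\alpha_u\alpha_{u'})$ for each arc $e=(u,u')$;*
2. *$\gamma_M=\lambda D_M$ for each core template $M$;*
3. *$\Delta_P=0$ if and only if $P$ is a template or is null.*

*Proof.* We first treat $b$ as an indeterminate and work over $F=\mathbb Q(b)$.

*Step 1: solving a cell.* Give slope $\xi_1$ to the link types in the core's $O$, and $\xi_2$ to those in its $A$. Give slope $\xi_3$ to the types lying in an anchor's $A$ and a buffer's $O$. Give slope $\xi_4$ to the ring types, and $\xi_0$ to all remaining link types. Then
$$\begin{aligned}\gamma_M&=6\xi_1+\cdots,\\ \Delta_M&=6(b+1)\xi_1-6b\xi_2+\cdots,\\ \Delta_{\rm anchor}&=(6b+7)\xi_0-6b\xi_3,\\ \Delta_{\rm buffer}&=(b+1)(\xi_2+2\xi_3+2\xi_0)-b(\xi_1+4\xi_0+\xi_4),\end{aligned}\tag{3}$$
where the dots are linear in the core slopes. Given $\xi_0$, the core slopes and the left-hand sides, this triangular system determines $\xi_1,\dots,\xi_4$.

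Consider all solutions, symmetric or not, of the nine equations $\Delta_\tau=0$ of the cell, with prescribed core slopes and $\gamma_M$. Each is the solution of (3) with $\xi_0=0$, plus a solution of the homogeneous system. Choose a basis of the homogeneous solutions, with coordinates $\zeta_{M,j}$. As its first vector, take the homogeneous solution of (3) with $\xi_0=1$.

Now let $\lambda$, $w_h$, $w_{h'}$, the $\alpha_u$ and the $\zeta_{M,j}$ be independent indeterminates. Define the arc slopes by claim 1 and the $\gamma_M$ by claim 2. Every slope becomes a rational function.

All slopes are positive on a nonempty open set of real parameters. Indeed, take positive core slopes, $\zeta_{M,1}=1$, the other $\zeta$'s zero, and $\lambda$ large. Then (3) gives $\xi_2>\xi_1>0$, $\xi_3>1$ and $\xi_4>0$.

*Step 2: independence.* The core slopes are nonzero multiples of distinct Laurent monomials, so they are linearly independent over $F$. We claim that any fourteen of the $D_M$ are linearly independent too.

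The forms of LOW and UP are independent and involve their own variables. The same holds for the three forms of the triangle. For the rest, make a graph whose nodes are arcs of $H$ and whose edges are path templates, with IN and OUT as half-edges. From each transition, delete one of its sixteen templates that is not among the fourteen chosen. What remains has one tree for each state, and the two half-edges lie in different trees. Removing leaves one at a time proves the claim.

Suppose now that $\Delta_P=0$ identically. The pattern $P$ has at most fourteen types. Hence $\Delta_P$ is an $F$-linear combination of core slopes, $\zeta$'s, and at most fourteen quantities $\gamma_M=\lambda D_M$. These are linearly independent, so all coefficients vanish. Therefore $\Delta_P$ vanishes on every solution of the equations $\Delta_\tau=0$, where $\tau$ ranges over all templates. As linear forms in the slopes,
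$$\Delta_P=\sum_\tau\mu_\tau\Delta_\tau,\qquad \mu_\tau\in F.$$

*Step 3: at most one $\mu_\tau$ is nonzero.* The two types linking $\tau$ and $\tau'$ have coefficients
$$(b+1)\mu_\tau-b\mu_{\tau'}\quad\text{and}\quad(b+1)\mu_{\tau'}-b\mu_\tau.$$
Both are nonzero if exactly one multiplier is nonzero. At least one is nonzero if both multipliers are. If $m$ multipliers are nonzero, the number of nonzero coefficients is thus at least
$$\max\Big\{10m-3\tbinom m2,\ \ 5m/2\Big\}.$$
The first term exceeds 14 for $2\le m\le5$, and the second does for $m\ge6$. So $m\le1$.

*Step 4: identifying $P$.* The coefficient of $w_t$ in $\Delta_P$ is
$$(n_O-n_A)(b+1)+n'.$$
Here $n_A$ and $n_O$ count the occurrences of $t$ in $A$ and $O$. The integer $n'\ge0$ counts its occurrences in $A$ at load 1 and in $O$ at load 2. If $m=0$, then $P$ is null.

Otherwise $\Delta_P=\mu\Delta_\tau$ with $\mu\ne0$. Both $-\mu b$ and $\mu(b+1)$ are integer polynomials of degree at most one, so $\mu$ is an integer. The coefficient $-\mu b$ has $n'=\mu$, so $\mu>0$. For each type in the $A$ of $\tau$, $n_A-n_O$ is $\mu$ times its multiplicity there. These multiplicities sum to 7. Hence $\mu=1$, and $P$ has exactly the types of $\tau$ in $A$. The differences $n_O-n_A$ then determine $O$, and the numbers $n'$ determine the loads. So $P=\tau$.

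Claim 3 therefore holds for the rational functions. There are finitely many patterns, so it holds at some rational point of the open set of Step 1. Such a point can be found by enumeration. ∎

**The final slopes.** From now on, $O(\cdot)$ hides constants computable from the machine and the data of Lemma 2. They do not depend on the game or on the small parameters $\kappa,\delta$. We fix $\kappa$ in Lemma 5, and then take a rational $\delta>0$ small enough for all the estimates below. Put
$$\nu=\frac{b+2}{b+1},\qquad\rho_0=\frac2b+\frac b{b+1},\qquad\rho=\rho_0-\delta,\qquad\varepsilon=\delta^2,\qquad p^*=\varepsilon\,\alpha_{\mathit{in}}\,\omega.$$

Add solutions of (3) to $w^0$, keeping the core slopes and the $\gamma_M$ fixed, so that:

- $\Delta_M=\varepsilon q(u)/\alpha_u$ for a core template located at $u$;
- $\Delta_{\rm LOW}=-w_hp^*$ and $\Delta_{\rm UP}=w_hp^*$;
- anchors have $\Delta=0$, and the buffers in the cell of $M$ have $\Delta=\beta_M$.

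Let $w(O_\tau)$ be the total slope in $O_\tau$. We choose $\beta_M$ to satisfy
$$\sum_{\tau\in\mathrm{cell}(M)}\big(\delta b\,w(O_\tau)-\nu\Delta_\tau\big)+\lambda\Delta_M=\begin{cases}\varepsilon&M=\mathrm{LOW},\\0&\text{otherwise.}\end{cases}\tag{4}$$
This equation is linear in $\beta_M$, with coefficient $-6\nu+O(\delta)$. Its solution is
$$\beta_M=\frac{\delta b}{6\nu}\sum_{\tau\in\mathrm{cell}(M)}w^0(O_\tau)+O(\delta^2),$$
which is positive and of order $\delta$. The slopes $w=w^0+O(\delta)$ are positive and rational. They define $T$.

**Losses.** Divide the left-hand side of (1) by $w_t$, with $\rho_0$ in place of $\rho$, to obtain
$$S(x,y,z)=\rho_0\,y(y+b-1)+(\nu-1)x(x+b-1)-\nu y(x+b)+\nu z.$$
Call the triples $(1,1,0)$ and $(2,1,0)$ *tight*.

**Lemma 3.** *$S$ vanishes on the tight triples. There is an absolute constant $\kappa_0>0$ such that $S\ge\kappa_0(x+y)^2$ on all other nonnegative integer triples.*

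*Proof.* We have
$$(b+1)S(x,y,0)=x^2-(b+2)xy+(b+2+\tfrac2b)y^2+(b-1)x-(b+\tfrac2b)y.$$
For $y=0$ this is at least $x^2$. For $y=1$ it equals $(x-1)(x-2)$. For $y\ge2$, use $y\le y^2/2$ and $b+2/b>2.8$ to bound it below by the positive definite form $x^2-3.5xy+3.4y^2$. Finally, $z\ge1$ adds at least $\nu$ to $S$. ∎

Consider a game with types in $T$ in which agent $i$ has actions $A_i$ and $O_i$, and plays $O_i$ with probability $p_i$. Let $a^*=(O_i)_i$. Functions of $p$ denote expectations, so $p=0$ is the allocation $(A_i)_i$. For an allocation $a$, let $(x_r,y_r,z_r)$ be the triple of $r$ relative to $a$ and $a^*$. The *loss* of agent $i$ is
$$\Lambda_i(a)=\nu\big[J_i(O_i,a_{-i})-J_i(a)\big]+\sum_{r\in a_i\cup O_i}w_r\,S(x_r,y_r,z_r)\,\frac{\mathbf 1[r\in a_i]+\mathbf 1[r\in O_i]}{x_r+y_r}.$$
At an equilibrium, both terms have nonnegative expectation.

The quantity $\Lambda_i+J_i-\rho_0J_i(a^*)$ is a sum of contributions $t_{ir}$ from the resources of $i$. The definition of $S$ gives
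$$\sum_it_{ir}=0\quad\text{for every }r.\tag{5}$$
Consequently,
$$\rho\,C(a^*)-C(p)=\sum_i\big(\Lambda_i(p)-\delta J_i(a^*)\big).\tag{6}$$

Let $\chi_{ir}=\mathbf 1[r\in O_i]-\mathbf 1[r\in A_i]$. Since latencies are affine,
$$\Delta_i(p):=J_i(O_i,p_{-i})-J_i(A_i,p_{-i})=\Delta_i(0)+\sum_{j\ne i}m_{ij}p_j,\qquad m_{ij}=\sum_rw_r\chi_{ir}\chi_{jr}.\tag{7}$$
If all $p_i<1$, equilibrium means that $\Delta_i(p)\ge0$ for all $i$, with equality when $p_i>0$.

Two agents are *neighbors* if they are users of a common resource. We call $i$ an $A$-user of $r$ if $r\in A_i$, and an $O$-user if $r\in O_i$. Agent $i$ *has pattern* $P$ if:

- each of its resources has exactly one $O$-user, who is not also an $A$-user; and
- the types and numbers of $A$-users of the resources in $(A_i,O_i)$ form $P$.

In that case $\Delta_i(0)=\Delta_P$.

A set $I$ of agents is *regular* if it satisfies two conditions:

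- Every agent in or adjacent to $I$ has a template as its pattern, with $p_i=O(\delta)$, and with $p_i=0$ unless it is a core agent.
- $J_i(p)=J_i(A_i,p_{-i})$ for all $i\in I$.

Let $\partial I$ be the set of resources with users both inside and outside $I$. Let $n_\tau$ count the agents of template $\tau$ in $I$.

**Lemma 4.** *If $I$ is regular, then*
$$\sum_{i\in I}\big(\Lambda_i(p)-\delta J_i(a^*)\big)=\lambda\sum_{\text{core }i\in I}\Delta_i(p)-\varepsilon\,n_{\rm LOW}+O(\delta|\partial I|).$$

*Proof.* Write $\approx$ for equality up to $O(\delta|\partial I|)$. For $i\in I$, we have $t_{ir}(p)-t_{ir}(0)=O(\delta)$. By (5), these differences cancel on resources outside $\partial I$. Also, $\Lambda_i(0)=\nu\Delta_i(0)$, because the relevant triples are tight. Hence
$$\sum_I\Lambda_i(p)\approx\nu\sum_I\Delta_i(0)-\sum_I\big(J_i(p)-J_i(0)\big).$$

For $i\in I$,
$$J_i(p)-J_i(0)=\sum_{r\in A_i}w_r\sum_{j\ne i}\chi_{jr}p_j.$$
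Sum over $I$ and collect the coefficient of each $p_j$. This gives
$$\sum_I\big(J_i(p)-J_i(0)\big)\approx\sum_{j\in I}\gamma_jp_j=\lambda\sum_{\text{core }j\in I}D_jp_j,$$
where $\gamma_j$ and $D_j$ refer to the template of $j$.

For a core agent $j\in I$, we have $D_j=-\sum_{\text{core }i\ne j}m_{ij}$. Indeed, a core resource of load 1 contributes its slope. A resource of type $h$ contributes $0$ to each $A$-user and $2w_h$ to its $O$-user. By (7) and the symmetry of $m_{ij}$,
$$\sum_{\text{core }j\in I}D_jp_j\approx\sum_{\text{core }i\in I}\big(\Delta_i(0)-\Delta_i(p)\big).$$

Finally, $J_i(a^*)=b\,w(O_i)$ for $i\in I$. Resources of a link type match the agents of its two templates, except at $\partial I$. So $n_\tau=n_M+O(|\partial I|)$ for every $\tau$ in the cell of $M$. Each term in (4) is $O(\delta)$. We may therefore group the constant terms by cell and apply (4). ∎

Now let $p$ be an equilibrium of an arbitrary game in $\mathcal G_T^{7,\infty}$, and let $a^*$ be optimal. If an agent plays $O_i$ surely, discard its other action and set $A_i=O_i$ and $p_i=0$. If $O_i=\emptyset$, the agent uses no resource at equilibrium and can be deleted. Thus we may assume $p_i<1$ and $O_i\ne\emptyset$ for all $i$.

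Call $i$ *defective* if $\Lambda_i(p)\ge\kappa$, and let $n_0$ be the number of defective agents. The *depth* of an agent is its distance to the nearest defective agent in the neighbor graph, possibly infinite.

**Lemma 5.** *For sufficiently small $\kappa$, and then sufficiently small $\delta$, the set $I$ of agents of depth at least 7 is regular. Both $|\partial I|$ and the number of agents outside $I$ are $O(n_0)$.*

*Proof.* We establish more structure as the depth increases.

*Depth at least 1.* Let $i$ be non-defective. By Lemma 3, each $r\in O_i$ has a tight triple with probability $1-O(\kappa)$. Whenever $i$ selects such an $r$, we have $z_r\ge1$, which is not tight. So $p_i=O(\kappa)$ and $A_i\cap O_i=\emptyset$. It follows that the resources in $A_i$ are also tight with probability $1-O(\kappa)$, and that $\Delta_i(p)=O(\kappa)$.

Every resource of $i$ therefore has exactly one $O$-user. It has at most two non-defective $A$-users, since three would select it together with probability $1-O(\kappa)$. Hence every agent has at most 42 non-defective neighbors. This proves both counting claims.

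*Depth at least 2.* All users of the resources of $i$ are non-defective, so each of these resources has one or two $A$-users. Thus $i$ has a pattern $P$. By (7), $\Delta_P=O(\kappa)$, and so $\Delta_P=O(\kappa+\delta)$ under the slopes $w^0$. There are finitely many patterns, so for small $\kappa$ and $\delta$ this last value is zero. By Lemma 2, $P$ is a template or is null.

*Depth at least 3.* Suppose that $P$ is null. Then $i$ has resources $r\in A_i$ of load 2 and $r'\in O_i$ of load 1, of the same type. Neither the $O$-user of $r$ nor the $A$-user of $r'$ can have a null pattern, so both have templates. The type would then have two design loads, which is impossible. Thus $P$ is a template.

*Depth at least 4.* An anchor has $\Delta_i(0)=0$ and only resources of load 1. Therefore $m_{ij}<0$ for all its neighbors $j$, and $\Delta_i(p)\ge0$ forces $p_j=0$. Every buffer or anchor of depth at least 4 neighbors an anchor, and so has $p_j=0$.

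*Depth at least 6.* A core agent $j$ of this depth neighbors a buffer $i$ of depth at least 5. The positive coefficients in (7) for $i$ belong to other buffers, which have depth at least 4 and do not randomize. So $0\le\Delta_i(p)\le\beta_M+m_{ij}p_j$, where $-m_{ij}$ is at least the slope of a link type. This gives $p_j=O(\delta)$.

The second condition for regularity holds at every equilibrium with all $p_i<1$. ∎

### Proof of Theorem 2

*Upper bounds.* Take an equilibrium and the set $I$ as in Lemma 5. If $r\in O_i$ and $y_r\ge2$, then $r$ contributes at least $\kappa_0w_ry_r$ to the loss of $i$. Hence $J_i(a^*)=O(1+\Lambda_i(p))$.

It follows that each defective agent contributes at least $\kappa/2$ to (6), and each other agent outside $I$ contributes at least $-O(\delta)$. By Lemmas 4 and 5,
$$\rho\,C(a^*)-C(p)\ \ge\ \big(\kappa/2-O(\delta)\big)\,n_0-\varepsilon\,n_{\rm LOW}.\tag{8}$$

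At a pure equilibrium $p=0$, and then $n_{\rm LOW}=0$ because $\Delta_{\rm LOW}<0$. So $\mathrm{PoA}_{\rm pure}\le\rho$, whether or not the machine halts.

Suppose that the machine does not halt. We show that $n_{\rm LOW}\le|\partial I|$. Let $i\in I$ have template LOW. Its resource of type $h$ has a second $A$-user $j$, of template LOW or IN, and an $O$-user $l$ of template UP. All other resources of $i$ and $l$ have load 1, so (7) gives
$$0\le\Delta_i(p)\le w_h(-p^*+p_j-p_l),\qquad0\le\Delta_l(p)\le w_h(p^*-p_i-p_j).\tag{9}$$
Thus $p_i=p_l=0$ and $p_j=p^*$. If $j$ had template LOW, the same argument would give $p_j=0$. So $j$ has template IN.

Move from $i$ to $j$. Then repeatedly move from the current agent to the $A$-user of the arc resource in its $O$, stopping upon leaving $I$ or reaching OUT. Each agent after $j$ has exactly one possible predecessor, and IN has no arc resource in $A$. So no agent is repeated, and sequences starting from different LOW agents are disjoint.

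The locations of these agents form a walk in $H$. For an agent located at $u$, write its probability as $\varepsilon\alpha_uX$. Inside $I$, equation (7) for the $m$-th agent of the walk reads
$$\Delta(p)=\frac{\varepsilon}{\alpha_{u_m}}\Big(q(u_m)-\eta_{u_{m-1}u_m}X_{m-1}-\eta_{u_mu_{m+1}}X_{m+1}\Big).\tag{10}$$
For $m=1$ this uses $p_i=p_l=0$, and we have $X_1=\omega$. If the sequence reached OUT within $I$, the equilibrium conditions would make it a trace, contradicting Lemma 1. So each sequence leaves $I$ through its own resource of $\partial I$.

Hence $n_{\rm LOW}=O(n_0)$, and the right-hand side of (8) is nonnegative for small $\delta$. This proves $\mathrm{PoA}_{\rm mix}\le\rho$ for a non-halting machine. Both upper bounds hold for $k=\infty$, and so for every $k$.

*Lower bounds.* Suppose we are given core agents whose core resources each have the design number of $A$-users and one $O$-user. Complete them to a game as follows. Give each core agent its own buffers, anchors and link resources, and take two copies of the result. For each pair of corresponding cells and each $j$, create two resources of type $g_j$. Put both in the $A$ of both copies of buffer $j$, and put one in the $O$ of each copy of buffer $j-1$. Every agent now has its template as its pattern, and the game belongs to $\mathcal G_T^{7,3}$.

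First apply this to three core agents arranged along the triangle of $H$. All $\Delta_i(0)$ are nonnegative, and those of core agents are zero. So $p=0$ is a pure equilibrium. Lemma 4, applied to the set of all agents, and (6) give $C(0)=\rho\,C(a^*)$. Hence $\mathrm{PoA}_{\rm pure}\ge\rho$, which completes claims 1 and 3.

Now suppose that the machine halts, and take the trace from Lemma 1. Create one core agent for each position of the trace, and join consecutive agents by a resource of the corresponding arc type. Add a LOW agent and an UP agent. They share a resource of type $h'$ with each other, and a resource of type $h$ with the first agent of the trace.

Complete the game as above. Let the $m$-th agent of the trace, in each copy, play $O$ with probability $\varepsilon\alpha_{u_m}X_m$. Let all other agents play $A$.

By (7) and (10), all core agents and anchors have $\Delta_i(p)=0$. Buffers have $\Delta_i(p)=\beta_M-O(\varepsilon)>0$. So $p$ is an equilibrium. There are two LOW agents, so Lemma 4 and (6) give
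$$C(p)=\rho\,C(a^*)+2\varepsilon>\rho\min_aC(a).$$
This proves claim 2. ∎

### Proof of Theorem 3

Use the same $T$ and $\varepsilon$, and place the toll on one link type in the $A$ of LOW. We show that the tolled class always has mixed price-of-anarchy $\rho$. By Theorem 2, the toll then helps if and only if the machine halts.

The triangle game does not use the tolled type, so it still gives the lower bound $\rho$.

For the upper bound, take an equilibrium of a tolled game, and compute $\Lambda_i$ and $\Delta_i$ without the toll. Then $\Delta_i(p)\ge-7\varepsilon$ for every agent, and agents who are not users of the tolled type satisfy the original equilibrium conditions. Errors of order $\varepsilon$ do not affect the estimates in Lemma 5. The argument at depth 4 is unchanged, because anchors do not use the tolled type.

A LOW agent $i\in I$ would now need $\Delta_i(p)\ge\varepsilon$, while its UP neighbor $l$ still needs $\Delta_l(p)\ge0$. The upper bounds in (9) give $\Delta_i(p)+\Delta_l(p)\le0$. Hence $n_{\rm LOW}=0$.

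The only users of the tolled type in $I$ are therefore buffers, which do not randomize. So $I$ is regular, and its core agents have $\Delta_i(p)\ge0$. Inequality (8) follows as before, and its right-hand side is nonnegative. ∎

### Proof of Theorem 4

Use $H$ without the triangle. The action set consists of five *tests*, together with the actions $(u,\xi,\upsilon)$ of *role* $u$, for $u\in H$, $\xi\in\{0,1\}$ and $\upsilon\in\{1,3\}$.

There is one bimatrix game for each arc $e$ and each $m\in\{2,2/3\}$. It assigns the endpoints of $e$ as roles to its tail and head players. Consider a player assigned role $u$, whose opponent is assigned role $u'$ and plays $a'$. Let $X$ and $Y$ be the last two coordinates of $a'$, or zero if $a'$ is a test. As an exception, set $X=\omega$ when $u'$ is *in* or its successor. The player's *score* is:

| Own action | Score |
|---|---|
| action of role $u$ | $0$ |
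| action of another role | $1$ |
| first test | $0$ if $a'$ has role $u'$, and $-1$ otherwise |
| second and third tests | $\pm(\eta_eX-q(u)/2)$ |
| fourth and fifth tests | $\pm Y$ for the tail player, $\mp mY$ for the head player |

The last four scores are replaced by zero when $u$ is *in* or *out*. The player's cost is
$$1+K\cdot\mathbf 1[a'\text{ is not a test}]+\theta\cdot\text{score},$$
for a small rational $\theta>0$. Only the score affects incentives.

Suppose that at an equilibrium some agent plays an action of role $u$ with positive probability. That action has total score at least zero, and the first test has total score at most zero. So both are zero. Hence all edges of this agent assign it role $u$, and its neighbors surely play their assigned roles. The same conclusion spreads to the whole connected component.

The four remaining tests come in opposite pairs, so their expected scores are all zero. Since $Y\ge1$, the last two force every agent whose role is not *in* or *out* to have one incoming and one outgoing edge. They also force $\mathbb EY_{i+1}=m_i\,\mathbb EY_{i-1}$, where $m_i$ labels the incoming edge.

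The component cannot be a directed cycle, because a nonempty product of factors $2$ and $2/3$ is never 1. It therefore contains a directed path from *in* to *out*. By the second and third tests, the expected values of $X$ along this path form a trace. So the machine halts.

If the machine does not halt, every equilibrium thus uses only tests. The cost ratio is then $1+O(\theta)$, which is at most $1+1/K$ for small $\theta$.

If it halts, place agents along the trace of Lemma 1, and let each play its role with $\mathbb E\xi=X_i$. Choose the expectations of $\upsilon$ recursively, starting from $1,1$. Use $m_i=2$ when $\mathbb EY_{i-1}\le3/2$, and $m_i=2/3$ otherwise, so that all expectations stay in $[1,3]$. Every test has expected score zero, so this is an equilibrium. Each end of each edge costs $1+K$, whereas it costs less than 1 when everyone plays the first test. The ratio is at least $K$. ∎
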